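# BOUNDED LAPLACIAN REPRESENTATIONS: A DIMENSION-FREE CHARACTERIZATION FOR FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to universal constants, the cost of bounded outputs in Laplacian representation learning on a finite Markov chain. Rare states are known to be able to make bounded features incompatible with orthonormality, but that fact does not say when such features exist or how smooth they can be. We prove that minimizing Dirichlet energy over $k$ exactly orthonormal features with entries in $[-M,M]$ is equivalent to a semidefinite program with the same $k$, up to universal factors in $M$ and in the energy. The main step is a flattening theorem: an orthonormal representation whose feature vectors have norm at most $\sqrt{Bk}$ can be replaced by one with entries $O(\sqrt{B\log(1/\varepsilon)})$ and at most $1+\varepsilon$ times the energy. Duality then gives a min–max principle for bounded functions. It yields fewer than $2k$ spectral features whose worst-case error on bounded low-energy functions is within a constant factor of the best $k$ features. Ordinary eigenvectors have no such guarantee. The construction also gives uniformly bounded orthonormal bases for the polynomials of degree at most $t$ on a sphere of any fixed dimension.

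## 1 INTRODUCTION

A Laplacian representation is an orthonormal family of state features with small Dirichlet energy. In reinforcement learning (RL), such features serve as a reward-independent basis for value functions (Mahadevan & Maggioni, 2007) and can be learned from sampled transitions (Wu et al., 2019; Gomez et al., 2024). Orthonormality is measured under the stationary distribution, so a feature that lives on rarely visited states must take large values. In their study of non-reversible chains, Anonymous (2027, Theorem 2) turn this observation into an impossibility result. If a few states carry nearly all the mass, no training procedure can produce many bounded orthonormal features.

That result identifies one obstruction and does not involve the energy. A full answer requires solving a nonconvex problem with $k(k+1)/2$ quadratic equations and a bound at every state. The natural repairs conflict: clipping breaks orthogonality, and orthogonalizing breaks the bound. Choosing features one at a time can leave the last few concentrated on a small set. Discarding those features changes the dimension, and replacing them with higher eigenvectors can be arbitrarily expensive when the spectrum has a gap.

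We show that the problem is nevertheless governed by a convex program. The only relevant restriction is the rotation-invariant bound $\sum_i\phi_i(s)^2\le M^2k$. Once it can be met, even by a fractional solution, every coordinate can be made $O(M)$ while keeping all $k$ features, exact orthonormality, and the energy up to a constant. No constant depends on $k$, the number of states, the stationary distribution, or a spectral gap. The results cover the Chung energy, its discounted version, and the energy estimated by forward sampling.

The characterization also changes how the impossibility result should be read. Whenever $k$ bounded low-energy orthonormal features fail to exist, fewer than $k$ features already approximate every bounded low-energy function. These features are eigenvectors of the Laplacian plus a potential that prevents concentration on rare states. For bounded rewards, their value-approximation error can be arbitrarily smaller than that of the unconstrained eigenvectors.

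## 2 RELATED WORK

**Laplacian representations and approximation guarantees.** The graph drawing objective of Wu et al. (2019), the augmented Lagrangian objective ALLO of Gomez et al. (2024), and its directed version DALLO (Anonymous, 2027) target unconstrained eigenvectors. Giorgi et al. (2026) bound policy-evaluation error using the spectrum of the Chung Laplacian (Chung, 2005). Chandrasekar & Machado (2026) bound the value error caused by projecting a smooth reward. These bounds involve ordinary eigenvalues, which rare states can make arbitrarily small. Le Lan et al. (2022) show that the largest leverage of a representation, defined below, controls generalization when values are fitted by regression.

**Bounded orthonormal systems.** Bourgain (1985; 2016) constructed uniformly bounded orthonormal bases of homogeneous holomorphic polynomials on the unit balls of $\mathbb C^2$ and $\mathbb C^3$. For sections of positive line bundles, Shiffman (2015) obtained bounded orthonormal systems spanning a fixed fraction of the dimension. Marzo & Ortega-Cerdà (2015) raised the fraction to $1-\varepsilon$, with a bound depending on $\varepsilon$, and proved the same for polynomials on real spheres. For a general subspace on a finite set, a random rotation gives a complete basis but loses a factor $\sqrt{\log|\mathcal S|}$.

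**Spectral rounding and discrepancy.** Lee et al. (2014) convert low eigenvectors into $k$ disjointly supported functions, with an energy loss that grows with $k$. Orecchia et al. (2012) use vertex-wise dual variables to suppress unbalanced cuts at the second eigenvalue, and our potential plays a similar role. Two further ideas in our proof are classical. Subtracting two samples that agree on a set of constraints comes from partial coloring (Spencer, 1985; Gluskin, 1989). Using a Haar matrix to spread a few large functions among many bounded ones is due to Olevskii (1975); see also Ovsepian & Pełczyński (1975).

The new ingredient is a way to sample one bounded feature that satisfies all earlier orthogonality constraints exactly, adds almost no energy, and is spread out in every remaining direction. The last property keeps the unused subspace from concentrating, which allows the family to be completed.

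## 3 BACKGROUND

**Setting.** Let $\mathcal S$ be finite and let $d$ be a positive probability distribution on it, with smallest value $d_{\min}$. In RL, $d$ is the stationary distribution of an irreducible policy transition matrix $P$. We write $\int f=\sum_s d(s)f(s)$, $\langle f,g\rangle=\int fg$, and $\|f\|^2=\langle f,f\rangle$. Orthogonality, adjoints, projections $\Pi_W$, and distances refer to this inner product. The Euclidean norm is $|\cdot|$, and $C$ denotes a universal constant.

**Dirichlet energy.** Throughout,
$$\mathcal E(f)=\tfrac12\sum_{s,s'}\omega(s,s')\big(f(s)-f(s')\big)^2=\langle f,Lf\rangle ,$$
where the weights $\omega\ge0$ are arbitrary and $L$ is self-adjoint. The choice $\omega(s,s')=d(s)P(s,s')$ gives the Chung energy in weighted coordinates. Replacing $P$ by a discounted kernel gives the energies of DALLO and ALLO. For $\Phi=(\phi_1,\dots,\phi_k):\mathcal S\to\mathbb R^k$, put $\mathcal E(\Phi)=\sum_i\mathcal E(\phi_i)$.

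**Leverage.** For a positive semidefinite operator $X$ with eigenvalues $x_i$ and orthonormal eigenvectors $e_i$, define
$$\ell_X(s)=\sum_i x_ie_i(s)^2,\qquad \mathcal E(X)=\sum_i x_i\mathcal E(e_i)=\operatorname{tr}(XL).$$
Both are linear and monotone in $X$, and $\int\ell_X=\operatorname{tr}X$. For a subspace $W$, we write $\ell_W$ and $\mathcal E(W)$ for their values at $\Pi_W$, and call $\ell_W$ the *leverage* of $W$. Always $\ell_W(s)\le1/d(s)$. If $K_s\in W$ represents evaluation at $s$ on $W$, then $\|K_s\|^2=\ell_W(s)$. Viewing $\Phi$ as the operator $x\mapsto\sum_ix_i\phi_i$, we have $\ell_{\Phi\Phi^*}(s)=|\Phi(s)|^2$ and $\mathcal E(\Phi\Phi^*)=\mathcal E(\Phi)$.

## 4 THE BOUNDED GRAPH DRAWING PROBLEM

We study
$$\mathrm{OPT}_k(M)=\min\big\{\mathcal E(\Phi):\ \langle\phi_i,\phi_j\rangle=\delta_{ij},\ \ \|\phi_i\|_\infty\le M\ \text{ for all } i,j\le k\big\},\tag{1}$$
where an infeasible problem has value $+\infty$. The span of any feasible family has leverage at most $M^2k$. We first show that this necessary condition is essentially sufficient.

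### 4.1 Flattening a representation

**Theorem 1.** *Let $W$ be a $k$-dimensional subspace with $\ell_W\le Bk$.*

*(a) For every $\varepsilon\in(0,\frac12]$, there are orthonormal functions $\phi_1,\dots,\phi_k$, not necessarily in $W$, with*
$$\|\phi_i\|_\infty\le C\sqrt{B\log(1/\varepsilon)},\qquad \mathcal E(\Phi)\le(1+\varepsilon)\,\mathcal E(W).$$

*(b) The space $W$ itself has an orthonormal basis with $\|\phi_i\|_\infty\le C\sqrt{B\log\big(2/(k\,d_{\min})\big)}$.*

For example, suppose the symmetries of $(d,\omega)$ act transitively and $L$ has a gap after its $k$-th eigenvalue. The bottom eigenspace then has constant leverage, so $B=1$. Outputs of size $O(\sqrt{\log(1/\varepsilon)})$ therefore attain the unconstrained optimum within a factor $1+\varepsilon$.

The proof builds features one at a time with the following lemma. Here $U$ contains the features already built and $Y$ is the subspace still available.

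**Lemma 1.** *There are universal constants $C_*\ge1$ and $c_*\in(0,1)$ with the following property. Let $U\perp Y$ be subspaces with $\dim Y=n\ge1$. Suppose $\ell_Y\le b$ and $\ell_U+\ell_Y\le a$, where $b\le a$, and let $\eta\in(0,\frac12]$. Then there is a random pair of unit functions $(\phi,v)$ such that, in every outcome, $v\in Y$, $\phi\perp U\oplus(Y\cap v^\perp)$, and*
$$\|\phi\|_\infty^2\le C_*\frac bn\log\frac{a}{b\eta},\qquad \sqrt{\mathcal E(\phi)}\le\sqrt{\mathcal E(v)}+\eta\sqrt{\mathcal E(U\oplus Y)/n}.\tag{2}$$
*Moreover, for every state $s$,*
$$\mathbb P\big(v(s)^2\ge c_*\ell_Y(s)/n\big)\ge\tfrac12.\tag{3}$$

By equation 3, halving the dimension of $Y$ reduces its leverage by a constant factor outside a negligible set, which we clip. The features built after $j$ halvings thus have size about $2^{j/2}\theta^{j/2}\sqrt B$, for some $\theta<1$. A final Haar rotation multiplies their contribution by $2^{-j/2}$, leaving a convergent series. Lemma 1 is proved in Appendix A and Theorem 1 in Appendix B.

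### 4.2 The convex surrogate

Replacing the projection onto the features by a fractional one gives the semidefinite program
$$\mathrm{SDP}_k(M)=\min\big\{\mathcal E(X):\ 0\preceq X\preceq I,\ \ \operatorname{tr}X=k,\ \ \ell_X\le M^2k\big\}.\tag{4}$$

**Theorem 2.** *For every $d$, $\mathcal E$, $k\ge1$, and $M>0$,*
$$\mathrm{SDP}_k(M)\le\mathrm{OPT}_k(M),\qquad \mathrm{OPT}_k(CM)\le C\,\mathrm{SDP}_k(M).$$
*The program in equation 4 is feasible if and only if*
$$\sum_s\min\{1,\,M^2k\,d(s)\}\ge k.\tag{5}$$

The proof is in Appendix C. Equation 5 decides the existence of bounded orthonormal features up to a universal factor in $M$. It contains the obstruction to exact orthonormality found by Anonymous (2027): if $k-1$ states carry all but $\delta$ of the mass and $kM^2\delta<1$, then equation 5 fails.

### 4.3 A min–max principle for bounded features

The Courant–Fischer theorem says that either there are $k$ orthonormal functions of low energy, or fewer than $k$ functions approximate everything of low energy. Theorem 2 gives the corresponding statement for bounded functions.

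**Theorem 3.** *For every $k\ge1$, $M>0$, and $\lambda>0$, at least one of the following holds.*

*(i) There are $k$ orthonormal functions bounded by $CM$ whose mean energy is at most $C\lambda$.*

*(ii) There is a potential $p:\mathcal S\to[0,\infty)$ such that the span $U$ of the eigenvectors of $L+\operatorname{diag}(p)$ with eigenvalue below $\lambda$ satisfies $\dim U<k$, $\ell_U\le M^2k$, and*
$$\operatorname{dist}(f,U)^2\le\frac{\mathcal E(f)}{\lambda}+\frac{\|f\|_\infty^2}{M^2}\qquad\text{for every }f.\tag{6}$$

*Conversely, (ii) rules out $2k$ orthonormal functions bounded by $M/2$ with mean energy at most $\lambda/4$.*

The potential is the dual variable of a semidefinite program (Appendix D). We call $U$ a *bounded spectral subspace* with parameters $(k,M,\lambda)$. In any orthonormal basis of $U$, the feature vectors have norm at most $M\sqrt k$.

### 4.4 Approximation guarantees

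Alternative (i) certifies that no low-dimensional representation approximates well. Hence (ii) must hold whenever some representation does.

**Corollary 1.** *Fix $\zeta>0$ and let $\mathcal F=\{f:\|f\|_\infty^2+\mathcal E(f)/\zeta\le1\}$. Suppose some $k$-dimensional subspace lies within distance $\kappa>0$ of every $f\in\mathcal F$. Then a bounded spectral subspace of dimension less than $2k$, with parameters depending only on $k,\kappa,\zeta$, lies within $C\kappa$ of every $f\in\mathcal F$.*

There is also a guarantee stated entirely in terms of value functions. Consider a finite Markov decision process, a discount $\gamma\in(0,1)$, and a policy $\pi$ whose chain $P$ is irreducible with stationary distribution $d$. Reversibility is not assumed. Let $V_r^\pi$ and $V_r^*$ be the value of $\pi$ and the optimal value for reward $r$, both multiplied by $1-\gamma$. For $\alpha\in[0,1)$, set
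$$Q_\alpha=(1-\alpha)(I-\alpha P)^{-1},\qquad \mathcal E_\alpha(f)=\langle f,f-Q_\alpha f\rangle .$$
This Dirichlet energy is $\alpha$ times the forward-sampled energy at discount $\alpha$ in Anonymous (2027, Corollary 1).

**Corollary 2.** *Suppose some $k$-dimensional subspace lies within distance $\kappa>0$ of $V_r^\pi$ for every reward $r$ with values in $[0,1]$. Then, for some $\alpha\in[0,\gamma]$ depending only on $\gamma$ and $\kappa$, the energy $\mathcal E_\alpha$ has a bounded spectral subspace $U$ of dimension less than $2k$ with*
$$\operatorname{dist}(V_r^\pi,U)\le C\kappa^{1/3}\quad\text{and}\quad\operatorname{dist}(V_r^*,U)\le C\kappa^{1/3}$$
*for every such reward.*

Both proofs are in Appendix D.

## 5 EXAMPLES

**Rare traps defeat unconstrained eigenvectors.** Take states $1,2$ of mass $(1-\nu)/2$ each and $N$ traps of mass $\nu/N$ each, where $0<\nu\le0.1$. Let $P(1,2)=P(2,1)=(1-\gamma)/20$. Join each trap to state $1$ by a stationary flow $\xi>0$ in each direction, and put the remaining probability on self-loops. The chain is reversible, so DALLO and ALLO target the same eigenvectors at every discount.

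As $\xi\to0$, the span of the first $N+1$ eigenvectors converges to $\{f:f(1)=f(2)\}$. For the reward $\mathbf 1_{\{1\}}$, the difference $V^\pi(1)-V^\pi(2)$ converges to $1/(1+\gamma/10)\ge10/11$. For small $\xi$, these $N+1$ eigenvectors therefore have error above $0.4$.

In contrast, the indicators of states $1$ and $2$ approximate every function bounded by one to within $\sqrt\nu$. Corollary 2 then gives at most three bounded spectral features with error $O(\nu^{1/6})$. Since $N$ and $\nu$ are arbitrary, ordinary eigenvectors satisfy no version of Corollary 2. The function $\frac12\mathbf 1_{\{1\}}$, with $\zeta=1$, shows the same for Corollary 1.

**Spheres.** Part (b) of Theorem 1 also applies to continuous spaces that admit an efficient discretization. It replaces the fraction $1-\varepsilon$ in the spherical theorem of Marzo & Ortega-Cerdà (2015) by a complete basis.

**Corollary 3.** *For every $m\ge1$ there is a constant $C_m$ such that, for every $t\ge1$, the real polynomials of degree at most $t$ on $\mathbb S^m$ have a basis that is orthonormal under the uniform probability measure and bounded by $C_m$.*

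This space is the span of the Laplace–Beltrami eigenfunctions of degree at most $t$. The proof is in Appendix E.

## 6 CONCLUSION

On any finite chain, bounding the coordinates of a Laplacian representation is equivalent, up to universal constants, to bounding its leverage in a convex relaxation. When bounded low-energy orthonormal features do not exist, the dual solution supplies a smaller representation that approximates all bounded low-energy functions.

These are population-level results. The constants are large, and we do not show that gradient training finds the features. Theorem 1 concerns the energy and the span of a representation rather than individual eigenvectors. Corollary 2 controls value error under $d$ rather than policy performance, and we do not know whether its exponent can be improved.

## A SAMPLING ONE BOUNDED FEATURE

This appendix proves Lemma 1. Put
$$H=U\oplus Y,\qquad \Gamma=\frac{\Pi_Y}{b}+\frac{\Pi_U}{a},\qquad \beta=12a .$$
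We regard $\Gamma$ as a positive definite operator on $H$. It satisfies $\Gamma\preceq\Pi_H/b$ and $\ell_\Gamma\le2$. A threshold $\tau\ge4$ will be fixed in Section A.3.

### A.1 A barrier and its lift

Choose $\vartheta\in(0,\pi/2)$ with $\tan^4\vartheta\ge20|\mathcal S|$. Let $\psi$ be the odd function that vanishes on $[0,\tau]$, equals $\tan^2(t-\tau)$ on $[\tau,\tau+\vartheta]$, and continues affinely with matching slope. It is $C^1$, nondecreasing, and Lipschitz. Since $x+x^3\le1+x^4$ for $x\ge0$,
$$0\le\psi'(t)\le q(t):=2\cdot\mathbf 1_{\{|t|>\tau\}}+2\psi(t)^2.\tag{7}$$
No constant below depends on $\vartheta$.

Let $\rho(t)=\int_0^t\psi(x)\,dx$, and for $w\in H$ define
$$D(w)=\min_{h\perp H}\Big\{\tfrac12\|h\|^2+\int\rho(w+h)\Big\}.$$
The function $D$ is even, nonnegative, and convex. Its unique minimizer $h=h(w)$ solves $h+\Pi_{H^\perp}\psi(w+h)=0$. By the implicit function theorem, $h$ is $C^1$ with bounded derivative. Thus $D$ is $C^2$ with bounded Hessian.

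Write $f=w+h$ and $g=\nabla D(w)=\Pi_H\psi(f)$. The optimality condition gives, at every state,
$$h=g-\psi(f),\qquad f+\psi(f)=w+g.\tag{8}$$
Keeping $h$ fixed while moving $w$ gives an upper bound on $D$ that is tight at $w$. Therefore
$$\langle e,\nabla^2D(w)e\rangle\le\int\psi'(f)\,e^2\qquad(e\in H).\tag{9}$$

### A.2 The sampling distribution

Draw $w\in H$ with density proportional to
$$\exp\big(-\tfrac12\langle w,\Gamma^{-1}w\rangle-\beta D(w)\big).$$
We use the Brascamp–Lieb inequality (Brascamp & Lieb, 1976): under a density proportional to $e^{-\Theta}$ with $\nabla^2\Theta\succeq\Gamma^{-1}$, one has $\operatorname{Var}\langle w,e\rangle\le\langle e,\Gamma e\rangle$. It applies to our density and to all its exponential tilts. Since $\mathbb Ew=0$, integrating the variance bound twice gives $\mathbb E\exp(t\langle w,e\rangle)\le\exp(t^2\sigma^2/2)$, where $\sigma^2=\langle e,\Gamma e\rangle$. In particular,
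$$\mathbb E\langle w,e\rangle^2\le\sigma^2,\qquad \mathbb E\langle w,e\rangle^4\le16\sigma^4,\qquad \mathbb P(|w(s)|>x)\le2e^{-x^2/4}.\tag{10}$$

Set $m=\max_s\mathbb E\,q(f(s))$. This is finite because $\psi$ and $h$ are Lipschitz. Equations 7 and 9 give $\mathbb E\nabla^2D\preceq mI$.

For $e\in H$, let $A_e=\langle w,\Gamma^{-1}e\rangle$, $g_e=\langle g,e\rangle$, and $S_e=A_e+\beta g_e$. Integration by parts gives $\mathbb E[GS_e]=\mathbb E[\partial_eG]$ for every Lipschitz $C^1$ function $G$. Taking $G=A_e$ and using equation 10,
$$\beta\,\mathbb E[A_eg_e]=\langle e,\Gamma^{-1}e\rangle-\mathbb EA_e^2\ge0 .$$
Taking $G=g_e$ and then $G=S_e$ now gives
$$\mathbb Eg_e^2\le\frac m\beta\|e\|^2,\qquad \mathbb ES_e^2\le\langle e,\Gamma^{-1}e\rangle+\beta m\|e\|^2.\tag{11}$$
Applied to evaluation at $s$, the first inequality yields $\mathbb Eg(s)^2\le ma/\beta=m/12$.

### A.3 The barrier is rarely active

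By equation 8, $|f|>\tau$ implies $|w+g|>\tau$, and $|\psi(f)|\le(|w+g|-\tau)_+$. Hence, at each state,
$$q(f)\le2\cdot\mathbf 1_{\{|w|>\tau-1\}}+4(|w|-\tau)_+^2+6g^2\le4(|w|-\tau+2)_+^2+6g^2 .$$
Integrating the tail bound in equation 10 gives $\mathbb E(|w(s)|-x)_+^2\le8e^{-x^2/4}$ for $x\ge0$. Since $\tau-2\ge\tau/2$, we obtain $m\le32e^{-\tau^2/16}+m/2$, so
$$m\le64e^{-\tau^2/16}.$$
Take $\tau^2=C\log(a/(b\eta))$. Because $a/(b\eta)\ge2$, a large enough universal $C$ ensures
$$m\le c_1\eta^4\,b/a,\tag{12}$$
where $c_1\le1/12$ is a small universal constant fixed in Section A.4.

We next bound the energy of $h$. Fix $s,s'$, write $\Delta u=u(s)-u(s')$, and let $\Omega$ be the event that $|f(s)|>\tau$ or $|f(s')|>\tau$. Then $\mathbb P(\Omega)\le m$. Monotonicity of $\psi$ and equation 8 give $|\Delta\psi(f)|\le|\Delta(w+g)|\mathbf 1_\Omega$, and hence
$$|\Delta h|\le2|\Delta g|+|\Delta w|\mathbf 1_\Omega .$$
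Let $e\in H$ represent $\Delta$ on $H$. Equations 10 and 11, with Cauchy–Schwarz, yield
$$\mathbb E(\Delta h)^2\le\frac{8m}{\beta}\|e\|^2+\frac{8\sqrt m}{b}\|e\|^2\le\frac{16\sqrt m}{b}\|e\|^2 .$$
Here $\|e\|^2=\sum_i(\Delta u_i)^2$ for any orthonormal basis $(u_i)$ of $H$. Summing over pairs of states with weights $\omega/2$ gives
$$\mathbb E\,\mathcal E(h)\le16\sqrt m\,\mathcal E(H)/b.\tag{13}$$

### A.4 Exact orthogonality

Given $\Pi_Uw$, draw $w'$ independently from the conditional law of $w$. Let $h'$ and $f'$ be the associated functions, and put $z=w-w'\in Y$. Then
$$f-f'=z+(h-h'),\qquad h-h'\perp H .$$
In particular, $f-f'$ is orthogonal to $U$ and to $Y\cap z^\perp$.

Fix a unit vector $e\in Y$. Equations 11 and 12 give $\mathbb ES_e^2\le2b$. Condition on $\Pi_{e^\perp}w$ and $w'$. Since $\Pi_Uw$ is determined by $\Pi_{e^\perp}w$, conditioning on $w'$ does not further change the law of $\langle w,e\rangle$. Its conditional density $p$ satisfies
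$$\sup p\le\tfrac12\int_{\mathbb R}|p'(x)|\,dx=\tfrac12\,\mathbb E\big[\,|S_e|\ \big|\ \Pi_{e^\perp}w\big].$$
It follows that $\mathbb P(|\langle z,e\rangle|\le t)\le t\sqrt{2b}$, and so
$$\mathbb P\Big(\langle z,e\rangle^2\le\frac1{900\,b}\Big)\le\frac1{20}.\tag{14}$$

Each of the following four events fails with probability at most $1/10$.

1. $\|f-f'\|_\infty\le2\tau+\pi$. Indeed, $\mathbb P(|f(s)|>\tau+\vartheta)\le m/\tan^4\vartheta\le1/(20|\mathcal S|)$. Take a union bound over states and both copies.
2. $\|z\|^2\le40n/b$. This follows from $\mathbb E\|z\|^2\le4\,\mathbb E\|\Pi_Yw\|^2\le4n/b$.
3. $\|z\|^2\ge n/(1800b)$. Apply equation 14 to an orthonormal basis of $Y$. By Markov's inequality, half or more of the coordinates are small with probability at most $1/10$.
4. $\mathcal E(h-h')\le640\sqrt m\,\mathcal E(H)/b$. This follows from equation 13.

Condition on their intersection, which has probability at least $0.6$, and define
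$$v=\frac z{\|z\|},\qquad \phi=\frac{f-f'}{\|f-f'\|}.$$
The required orthogonality holds, and $\|f-f'\|\ge\|z\|$. Events 1 and 3 give the first bound in equation 2. Events 3 and 4 give
$$\sqrt{\mathcal E(\phi)}\le\sqrt{\mathcal E(v)}+\sqrt{640\cdot1800\sqrt m\;\mathcal E(H)/n}.$$
This is the second bound if $c_1=(640\cdot1800)^{-2}$.

Finally, after conditioning, the event in equation 14 has probability less than $1/2$. Outside it, event 2 gives $\langle v,e\rangle^2\ge1/(36000n)$. Taking $e$ parallel to the representer of evaluation at $s$ on $Y$ proves equation 3 with $c_*=1/36000$. The case $\ell_Y(s)=0$ is trivial. □

## B PROOF OF THE FLATTENING THEOREM

### B.1 Radial clipping

**Lemma 2.** *Let $F:\mathcal S\to\mathbb R^n$ have orthonormal coordinates, all orthogonal to a subspace $U$. For $R>0$, put $\delta^2=\int|F|^2\mathbf 1_{\{|F|>R\}}$ and $\bar\delta=\min\{\delta,1\}$. There is $G:\mathcal S\to\mathbb R^n$, with coordinates orthogonal to $U$, such that*
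$$\int|G-F|^2\le\delta^2,\qquad |G|\le R+\bar\delta\sqrt{\ell_U},\qquad \sqrt{\mathcal E(G)}\le\sqrt{\mathcal E(F)}+\bar\delta\sqrt{\mathcal E(U)} .$$

*Proof.* Let $F'(s)=\chi(s)F(s)$ be the nearest point to $F(s)$ in the ball of radius $R$, with $0\le\chi\le1$. Projection onto a ball is 1-Lipschitz, so $\mathcal E(F')\le\mathcal E(F)$. The operator $F'-F=(\chi-1)F$ has Hilbert–Schmidt norm at most $\delta$ and operator norm at most $\bar\delta$. Hence $N=\Pi_UF'=\Pi_U(F'-F)$ satisfies $NN^*\preceq\bar\delta^2\Pi_U$.

Take $G=F'-N$. The identity $G-F=\Pi_{U^\perp}(F'-F)$ gives the first claim. The other two follow from the triangle inequality. □

### B.2 Flattening under linear constraints

**Proposition 1.** *Let $W\perp Z$ be subspaces with $\dim W=k$, $\ell_W\le Bk$, and $\ell_Z\le ABk$, where $A\ge1$. For $\varepsilon\in(0,\frac12]$, there are orthonormal $\phi_1,\dots,\phi_k\perp Z$ with*
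$$\|\phi_i\|_\infty\le C\sqrt{B\log(A/\varepsilon)},\qquad \mathcal E(\Phi)+\mathcal E(Z)\le(1+\varepsilon)\big(\mathcal E(W)+\mathcal E(Z)\big).$$

Theorem 1(a) is the case $Z=\{0\}$, $A=1$. For Theorem 1(b), take $Z=W^\perp$, $A=1/(k\,d_{\min})$, and $\varepsilon=\frac12$. This choice is allowed because $B\ge1$, $k\,d_{\min}\le1$, and $\ell_Z\le1/d_{\min}$.

*Proof.* Set $\theta=e^{-c_*/24}$ and
$$n_j=\lfloor k/2^j\rfloor,\qquad b_j=\theta^jBk,\qquad \eta_j=\frac{\varepsilon}{100\cdot2^j},\qquad a=\frac{C_0ABk}{\varepsilon}.$$
Let $J\ge0$ be the first index with $n_J<C_1(\log(A/\varepsilon)+J)$. The universal constants $C_0$ and $C_1\ge3$ are chosen below, in that order. We have $n_j\ge2$ for $j<J$, and $n_J\ge1$.

We maintain orthogonal subspaces $U$ and $Y$, starting from $U=Z$ and $Y=W$. At the start of stage $j$, the space $U$ is spanned by $Z$ and the $k-n_j$ features already built, while
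$$\dim Y=n_j,\qquad \ell_Y\le b_j.\tag{15}$$

*Step 1: extracting features.* In stage $j<J$, apply Lemma 1 with parameters $(a,b_j,\eta_j)$ a total of $N=n_j-n_{j+1}$ times. After each application, add $\phi$ to $U$ and replace $Y$ by $Y\cap v^\perp$. Step 2 specifies which outcomes to choose.

At each application, the current dimension satisfies $n\ge n_{j+1}+1$. Thus $n\ge N$ and $n>k/2^{j+1}$, and each new feature obeys
$$\|\phi\|_\infty^2\le M_j^2:=C_*2^{j+1}\theta^jB\log\frac a{b_j\eta_j}.\tag{16}$$
We must check the hypothesis $\ell_U+\ell_Y\le a$. By induction, at every application,
$$\ell_U+\ell_Y\le(A+1)Bk+\sum_{j\ge0}n_jM_j^2\le Bk\big(A+1+C'\log(C_0A/\varepsilon)\big),$$
where $C'$ does not depend on $C_0$. The right side is at most $a$ once $C_0$ is large enough.

*Step 2: reducing the leverage.* Call an application *successful at $s$* if $v(s)^2\ge c_*\ell_Y(s)/n$. Each application subtracts $v(s)^2$ from $\ell_Y(s)$, so a success multiplies $\ell_Y(s)$ by at most $1-c_*/n_j$.

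Let $\sigma(s)$ count the successes so far in this stage, and let $\ell^0$ be the leverage of $Y$ at its start. By equation 3, each application multiplies $\int\ell^04^{-\sigma}$ by at most $5/8$ in expectation. Always choose an outcome that achieves this bound. After $N\ge n_j/2$ applications,
$$\int\ell^0\mathbf 1_{\{\sigma\le N/4\}}\le n_j(5/8)^N4^{N/4}\le n_je^{-n_j/18}.\tag{17}$$
At every state with $\sigma>N/4$, we have $\ell_Y\le e^{-c_*/8}b_j=\theta^3b_j$.

*Step 3: clipping the exceptional states.* Apply Lemma 2 to an orthonormal basis of the remaining space $Y$, with $R^2=\theta^3b_j$. Equation 17 gives $\delta^2\le n_je^{-n_j/18}$. Since $n_j\ge C_1(\log(A/\varepsilon)+j)$, a large enough $C_1$ ensures
$$\delta\le\min\Big\{\eta_j,\ (\theta-\theta^{3/2})\sqrt{b_j/a}\Big\}.$$
In particular, $1-\delta\ge\sqrt\theta$.

All singular values of the resulting $G$ are at least $1-\delta$. Replace $Y$ by the range of $G$. This space has dimension $n_{j+1}$, is orthogonal to $U$, and satisfies $\Pi_Y\preceq(1-\delta)^{-2}GG^*$. Therefore
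$$\sqrt{\ell_Y}\le\frac{\theta^{3/2}\sqrt{b_j}+\delta\sqrt a}{1-\delta}\le\sqrt{\theta b_j},$$
which is equation 15 for stage $j+1$.

*Step 4: the energy.* Track $T=\mathcal E(U\oplus Y)$. By equation 2, one application of Lemma 1 increases $T$ by
$$\mathcal E(\phi)-\mathcal E(v)\le\eta_j\mathcal E(v)+2\eta_jT/n .$$
The vectors $v$ in a stage are orthonormal in its initial space $Y$, and $N\le n$. If $T_0$ and $T_{\max}$ are the initial and largest values of $T$ during Step 1, then
$$T_{\max}\le(1+\eta_j)T_0+2\eta_jT_{\max}.$$
Thus $T_{\max}\le(1+4\eta_j)T_0$. By Lemma 2, Step 3 multiplies $T$ by at most $(1+2\delta)/(1-\delta)^2\le1+5\eta_j$. Over all stages, $T$ grows by a factor of at most $\exp(9\sum_j\eta_j)\le1+\varepsilon$.

After the last stage, append any orthonormal basis of $Y$. Its elements are bounded by $\sqrt{b_J}$. We now have $k$ orthonormal functions that are orthogonal to $Z$ and satisfy the energy bound.

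*Step 5: the Haar rotation.* Let $\mathcal P_0$ partition $\{1,\dots,k\}$ into singletons. Obtain $\mathcal P_{j+1}$ from $\mathcal P_j$ by merging cells in pairs, with one triple if necessary. Then $\mathcal P_j$ has $n_j$ cells, each of size at least $2^j$. Let $E_j\subseteq\mathbb R^k$ consist of the vectors that are constant on these cells.

For $j<J$, choose an orthonormal basis of $E_j\cap E_{j+1}^\perp$ in which each vector is supported on one cell of $\mathcal P_{j+1}$. There are $n_j-n_{j+1}$ such vectors. Their entries have magnitude at most $2^{-j/2}$, and at most two are nonzero at any coordinate. For $E_J$, use the normalized indicators of the cells.

These vectors form the columns of an orthogonal matrix. Pair the columns at level $j<J$ with the features of stage $j$, pair those of $E_J$ with the appended basis, and rotate the family. This preserves its span, orthonormality, and total energy. Each rotated function is bounded by
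$$2\sum_{j<J}2^{-j/2}M_j+2^{-J/2}\sqrt{b_J}.$$
Equation 16 gives $2^{-j}M_j^2\le CB\theta^j(\log(A/\varepsilon)+j)$. The definition of $J$ gives
$$2^{-J}b_J\le B\theta^J(n_J+1)\le CB\theta^J(\log(A/\varepsilon)+J).$$
Since $\theta<1$ is universal, the sum is at most $C\sqrt{B\log(A/\varepsilon)}$. □

## C PROOF OF THE CONVEX CHARACTERIZATION

*Proof of Theorem 2.* If $\Phi$ is feasible for equation 1, then $\Phi\Phi^*$ is feasible for equation 4 with the same energy. This proves the first inequality.

The diagonal entries of $X$ are $X(s,s)=d(s)\ell_X(s)$. For feasible $X$, they sum to $k$ and are at most $\min\{1,M^2k\,d(s)\}$, which gives equation 5. Conversely, equation 5 permits a feasible diagonal $X$.

For the second inequality, let $X$ be optimal, with eigenpairs $(x_i,e_i)$ and energy $E$. Put $B=M^2$. By Theorem 1(a), it suffices to find a $k$-dimensional $W$ with $\ell_W\le CBk$ and $\mathcal E(W)\le CE$.

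Let $U=\operatorname{span}\{e_i:x_i\ge\frac14\}$. Since $\Pi_U\preceq4X$, we have $\ell_U\le4Bk$ and $\mathcal E(U)\le4E$. If $\dim U\ge k$, any $k$-dimensional subspace of $U$ will do.

Otherwise, put $n=k-\dim U$. The remaining eigenvalues are below $\frac14$ and sum to at least $n$. We can therefore greedily form $2n$ disjoint groups $I_l$ of them, with sums $t_l\in[\frac14,\frac12)$. With independent uniform signs $\sigma_i$, define
$$F_l=t_l^{-1/2}\sum_{i\in I_l}\sigma_i\sqrt{x_i}\,e_i\qquad(l=1,\dots,2n).$$
These functions are orthonormal and orthogonal to $U$. They satisfy $\mathbb E\,\mathcal E(F)\le4E$ and $\mathbb E|F(s)|^2\le4Bk$. The fourth-moment bound for random signs gives $\mathbb E|F(s)|^4\le3(\mathbb E|F(s)|^2)^2$, so $\mathbb E\int|F|^4\le24Bkn$. By Markov's inequality, some choice of signs has
$$\mathcal E(F)\le12E,\qquad \int|F|^4\le72Bkn .$$

Apply Lemma 2 with $R^2=288Bk$, so that $\delta^2\le n/4$. On a unit right singular vector of $G$ with singular value below $\frac12$, the image under $G-F$ has nor m above $\frac12$. Hence at most $n$ of the $2n$ singular values of $G$ are below $\frac12$.

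Let $Y$ be the span of the top $n$ left singular vectors of $G$. Then $Y\perp U$ and $\Pi_Y\preceq4GG^*$, so
$$\ell_Y\le4(17+2)^2Bk,\qquad \mathcal E(Y)\le4(\sqrt{12}+2)^2E .$$
The space $W=U\oplus Y$ has the required properties. □

## D PROOFS OF THE APPROXIMATION RESULTS

We use the following consequence of Bessel's inequality. If $\phi_1,\dots,\phi_{2k}$ are orthonormal, then every subspace $U$ satisfies
$$\sum_{i=1}^{2k}\operatorname{dist}(\phi_i,U)^2\ge2k-\dim U.\tag{18}$$

### D.1 Proof of Theorem 3

If $\mathrm{SDP}_k(M)\le\lambda k$, Theorem 2 gives (i). Otherwise, let $X$ minimize $\mathcal E(X)-\lambda\operatorname{tr}X$ subject to $0\preceq X\preceq I$ and $\ell_X\le M^2k$. The minimum is at most zero. Also $\operatorname{tr}X<k$, since otherwise $kX/\operatorname{tr}X$ would show that $\mathrm{SDP}_k(M)\le\lambda k$.

The leverage constraints are strict at the zero operator, so they admit Lagrange multipliers $d(s)p(s)\ge0$. Thus $X$ minimizes $\operatorname{tr}\big(X(L+\operatorname{diag}(p)-\lambda I)\big)$ over $0\preceq X\preceq I$, and complementary slackness gives $\int p\,\ell_X=M^2k\int p$.

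Every such minimizer is the identity on the span $U$ of the eigenvectors with eigenvalue below $\lambda$. Hence $\Pi_U\preceq X$, which gives $\dim U<k$ and $\ell_U\le M^2k$. The minimal trace is nonpositive, so
$$M^2k\int p\le\lambda\operatorname{tr}X-\mathcal E(X)\le\lambda k .$$
For any $f$, the spectral theorem now yields
$$\lambda\operatorname{dist}(f,U)^2\le\mathcal E(f)+\int pf^2\le\mathcal E(f)+\lambda\|f\|_\infty^2/M^2 ,$$
which is equation 6.

For the converse, summing equation 6 over the stated family would bound the left side of equation 18 by $k$. This contradicts $\dim U<k$. □

### D.2 Proof of Corollary 1

Let $U_0$ be the given subspace, and let $C$ be the constant in Theorem 3. By homogeneity,
$$\operatorname{dist}(f,U_0)^2\le\kappa^2\big(\|f\|_\infty^2+\mathcal E(f)/\zeta\big)\qquad\text{for all }f.$$
Apply Theorem 3 with parameters $(2k,M,\zeta M^2)$, where $M^{-2}=4(C^2+C)\kappa^2$. Under (i), the left side of equation 18 for $U_0$ would be at most $2k\kappa^2(C^2+C)M^2=k/2$, a contradiction. So (ii) holds, and equation 6 bounds the error on $\mathcal F$ by $1/M$. □

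### D.3 Proof of Corollary 2

Let $U_0$ be the given subspace and $C$ the constant in Theorem 3. Define $\delta$ by $\delta^3=16C\kappa$. If $\delta\ge1$, the conclusion is immediate because values lie in $[0,1]$. A bounded spectral subspace exists in that case by taking $M<1/C$, which excludes (i).

Suppose $\delta<1$, and define $\alpha\in[0,\gamma]$ by $1-\alpha=\min\{1,(1-\gamma)/\delta^2\}$. Apply Theorem 3 to $\mathcal E_\alpha$ with parameters $(2k,\,1/\delta,\,1/(32C))$.

Assume that (i) holds, with features $\phi_i$. Jensen's inequality gives $\|\phi_i-Q_\alpha\phi_i\|^2\le2\mathcal E_\alpha(\phi_i)$, so these distances have root mean square at most $\frac14$. Moreover, $Q_\alpha\phi_i=Q_\gamma r_i$ for
$$r_i=\frac{(1-\alpha)\phi_i-(\gamma-\alpha)PQ_\alpha\phi_i}{1-\gamma},\qquad \|r_i\|_\infty\le\frac{2C}{\delta^3}.$$
Since $Q_\gamma r=V_r^\pi$, splitting $r_i$ into positive and negative parts gives
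$$\operatorname{dist}(Q_\alpha\phi_i,U_0)\le2\kappa\|r_i\|_\infty\le\tfrac14 .$$
The distances $\operatorname{dist}(\phi_i,U_0)$ therefore have root mean square at most $\frac12$, contradicting equation 18. Thus (ii) holds.

Let $V$ be $V_r^\pi$ or $V_r^*$. Then $0\le V\le1$, and the Bellman equations give $V\ge\gamma PV$. So $PV-V$ is at most $1-\gamma$ and has mean zero, which implies $\int|PV-V|\le2(1-\gamma)$. Since $P$ contracts $L^1(d)$, it follows that $\int|P^tV-V|\le2t(1-\gamma)$. Averaging over the geometric lag,
$$\mathcal E_\alpha(V)\le\int|V-Q_\alpha V|\le\frac{2\alpha(1-\gamma)}{1-\alpha}\le2\delta^2 .$$
Equation 6 gives $\operatorname{dist}(V,U)^2\le(64C+1)\delta^2$. □

## E BOUNDED BASES ON SPHERES

*Proof of Corollary 3.* A spherical $T$-design is a finite family of points whose uniform average integrates every polynomial of degree at most $T$ exactly. We use two published facts about $\mathbb S^m$. For each $T\ge1$, there is a $T$-design with $O_m(T^m)$ points (Bondarenko et al., 2013). Every $T$-design has geodesic covering radius $O_m(1/T)$ (Yudin, 1995).

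Choose $T\ge2t$ with $T=O_m(t)$ large enough that the covering radius is at most $1/(2t)$. Let $\mathcal S$ be a $T$-design with $O_m(T^m)$ points, equipped with the uniform distribution.

Let $W$ be the space of polynomials of degree at most $t$ on the sphere. Its dimension $k$ has order $t^m$, so $|\mathcal S|/k=O_m(1)$. Rotation invariance makes the leverage of $W$ identically $k$, and restriction to $\mathcal S$ preserves inner products on $W$. Theorem 1(b) therefore supplies an orthonormal basis that is bounded by $O_m(1)$ on $\mathcal S$.

Along any great circle, $f\in W$ is a trigonometric polynomial of degree at most $t$. Bernstein's inequality bounds its derivative by $t\sup_{\mathbb S^m}|f|$. The covering radius then gives $\sup_{\mathbb S^m}|f|\le2\max_{\mathcal S}|f|$, so the basis is bounded by $O_m(1)$ on the whole sphere. □
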